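# Counting the Outcomes of Quantified Boolean Constraints when all Variables are Determined

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variable of a constraint problem is *determined* if changing its value alone never turns a solution into another solution. For Boolean constraints of arity at most $k$, a bound of Paturi, Pudlák and Zane says that at most $2^{n-n/k}$ solutions remain when all $n$ variables are determined. Bordeaux, Cadoli and Mancini extended determinacy to quantified constraints by replacing solutions with *outcomes*, the plays of winning strategies. We ask how many outcomes can remain.

We answer this question for Boolean domains, fixed $k$ and unrestricted quantifier prefixes. The maximum is $2^{n/2+O(1)}$ for $k=2$ and $2^n/n^{\Theta(1)}$ for $k=3$. For $k\ge4$ it is $2^n/(\log n)^{\gamma_k+o(1)}$, where $\gamma_4=3/\log_2 3$ and $\gamma_k=1/\log_2(k-3)$ for $k\ge5$. The upper bounds hold for the isolated outcomes of any formula of the given arity. We also show that with a fixed number of quantifier blocks the density of isolated outcomes is at most $2^{-n^{\Omega(1)}}$. Finally, in the extremal formulae for $k\ge 4$, reasoning on subformulae of $b$ variables finds only $O(b\log\log n)$ of the $n$ determined variables.

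## 1. Introduction

### 1.1 Determined Variables

Suppose that all $n$ variables of a Boolean constraint problem are determined. Then no two solutions are at Hamming distance one, so at most half of the assignments are solutions. A single parity constraint of arity $n$ attains this bound.

With constraints of arity at most $k$, determinacy prunes far more. Flipping a variable of a solution violates some constraint, and this constraint forces the variable whenever the rest of its scope is assigned first. The Satisfiability Coding Lemma of Paturi, Pudlák and Zane [1999] turns this observation into a bound of $2^{n-n/k}$ solutions. The lemma underlies their algorithm for $k$-SAT and their lower bound for depth-three circuits.

### 1.2 Determinacy under Quantifiers

Bordeaux, Cadoli and Mancini [2007] define the properties of quantified constraints in terms of *outcomes*. An outcome is an assignment that can arise when the existential player follows a winning strategy. A variable is determined if flipping it in an outcome never gives an outcome. They point out that one could instead require the flipped tuple not to be a solution, and that the two definitions differ. Consider

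$$\exists x\ \forall y\ \exists z.\quad(\neg x\vee y)\wedge(y=z).$$

The outcomes are $\langle0,0,0\rangle$ and $\langle0,1,1\rangle$, so all three variables are determined. Yet flipping $x$ in the second outcome violates no constraint. The move $x=1$ loses because of a reply that the adversary did not make in this play.

How much does this kind of determinacy prune? The coding lemma does not apply to the constraints, as the example shows. It does not apply directly to the set of outcomes either, since that set need not be definable by short clauses. One might hope to reach a constant density by letting auxiliary variables verify a global parity, in a branch of the game that is rarely played. But those variables must be determined too, so they need a verification of their own. The answer depends on how quickly this regress can end.

### 1.3 Overview of our Contributions

We show that, for every fixed $k\ge4$, determining all variables of a quantified $k$-CNF can cost as little as $\Theta(\log\log n)$ bits of density, and never less. We find the leading constant for each such $k$. For $k=3$ the cost is $\Theta(\log n)$, and for $k=2$ it stays linear. Under the alternative definition the cost is at least $n/k$, so the two definitions are very far apart.

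Section 2 gives the definitions and Section 3 states the main result. Section 4 describes formulae with many outcomes, and Section 5 shows that they cannot be substantially improved. Section 6 draws a consequence for local reasoning, and Section 7 discusses related work. All proofs are in the Appendix.

## 2. Quantified Boolean Formulae and their Outcomes

### 2.1 Definitions and Notation

A *$k$-QBF* is a formula $\phi=Q_1x_1\dots Q_nx_n.\,C$, where the variables range over $\{0,1\}$ and $C$ is a set of clauses with at most $k$ literals each. We assume that no clause mentions a variable twice. Any Boolean constraint of arity at most $k$ can be written with such clauses. The assignments satisfying $C$ form the set $\mathsf{sol}^\phi$.

We write $t_{\le j}$ for the first $j$ values of a tuple $t$, and $t^{(i)}$ for $t$ with its $i$-th value flipped. For $u\in\{0,1\}^j$, the formula $\phi|u$ results from assigning $u$ to the first $j$ variables. A tuple is *even* or *odd* according to its number of ones. Logarithms are in base 2 unless a base is shown. Constants hidden in asymptotic notation may depend on $k$.

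### 2.2 Strategies and Outcomes

A *strategy* chooses each existential variable as a function of the preceding universal variables. Its *scenarios* are the complete assignments that agree with it. It is *winning* if all its scenarios are solutions, and $\phi$ is true iff it has a winning strategy.

**Definition 1** [Bordeaux et al. 2007]. The set $\mathsf{out}^\phi$ of *outcomes* consists of all scenarios of all winning strategies. Variable $x_i$ is *determined* if $t^{(i)}\notin\mathsf{out}^\phi$ for every $t\in\mathsf{out}^\phi$.

We need three elementary facts, the last of which is also used by Bordeaux et al.

**Proposition 1.**

- (a) A tuple $t$ is an outcome of $\phi$ iff $\phi|t_{\le j}$ is true for all $0\le j\le n$.
- (b) A tuple $(u,v)$ is an outcome of $\phi$ iff $u$ is a prefix of an outcome and $v\in\mathsf{out}^{\phi|u}$.
- (c) If $\phi$ and $\psi$ have the same quantifier prefix and $\mathsf{sol}^\phi\subseteq\mathsf{sol}^\psi$, then $\mathsf{out}^\phi\subseteq\mathsf{out}^\psi$.

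### 2.3 The Coding Lemma

For a solution $t$ of a CNF $E$, variable $x_i$ is *critical* if $t^{(i)}$ is not a solution. Let $\mathrm{crit}_E(t)$ be the number of critical variables.

**Proposition 2** [Paturi et al. 1999]. If $E$ has $n$ variables and clauses of at most $k$ literals, then
$$\sum_{t\models E}2^{\mathrm{crit}_E(t)/k}\le2^n.$$

## 3. The Cost of Determinacy

Call an outcome $t$ *isolated* if none of the tuples $t^{(i)}$ is an outcome. All variables are determined iff all outcomes are isolated.

**Definition 2.** The *cost of determinacy* $\delta_k(n)$ is the number such that $2^{n-\delta_k(n)}$ is the largest number of outcomes of a $k$-QBF with $n$ variables, all of them determined.

The immediate bounds are $1\le\delta_k(n)\le\lceil n/k\rceil$, the second coming from disjoint parity constraints on existential variables. Put

$$\gamma_4=\frac3{\log3}\approx1.893,\qquad\gamma_k=\frac1{\log(k-3)}\quad(k\ge5).$$

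Our main result is the following.

**Proposition 3.** For fixed $k$ and all sufficiently large $n$:

- $n/2\le\delta_2(n)\le\lceil n/2\rceil$;
- $\frac18\log n\le\delta_3(n)\le9\log n+O(1)$;
- $\delta_k(n)=\gamma_k\log\log n\pm O(\log\log\log n)$ if $k\ge4$.

The same estimates hold if Definition 2 is changed to count the isolated outcomes of arbitrary $k$-QBFs.

For instance, a 5-QBF can have $2^n/(\log n)^{1+o(1)}$ outcomes, no two of them adjacent. An unquantified 5-CNF has at most $2^{0.8n}$ solutions with this property.

## 4. Formulae with Many Outcomes

### 4.1 Parity Checkers

We obtain determinacy by making every outcome even. This requirement has to cover the auxiliary variables too.

**Definition 3.** A *$k$-checker* with $N$ inputs, *size* $w$ and *cost* $c$ is a formula $\psi$ with $N$ free variables, $w$ quantified variables and clauses of at most $k$ literals, such that for every input $x$:

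- if $x$ is odd, then $\psi|x$ is false;
- if $x$ is even, then $\psi|x$ has at least $2^{w-c}$ outcomes, and all its outcomes are even.

**Proposition 4.** If such a checker exists and $w<n\le N+w$, then $\delta_k(n)\le c+1$.

### 4.2 Clauses of Three Literals

For $k=3$, the existential player claims a common parity for the two halves of the input. The adversary may have one half copied into fresh variables, where it is checked recursively. If he declines, the fresh variables may hold any even tuple. Plays of this second kind supply the large number of outcomes.

**Proposition 5.** For every $N$ there is a 3-checker with $N$ inputs and cost at most $9\log N+O(1)$. Its size is at most $N+O(\log N)$, and at least $N/2$ if $N\ge4$.

### 4.3 Longer Clauses

Longer clauses allow a faster reduction. We divide the variables into consecutive *segments*, each of which must be even. The adversary can challenge a segment and narrow the dispute, by binary search, to one of its variables. A clause then reads this variable. One literal of the clause is the variable itself, some switch the clause off when there is no challenge, and the others address the variable.

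For $k\ge5$ we switch the clause off with two literals, which leaves $k-3$ for addressing. A segment of $m$ variables is then checked by a segment of about $m^{1/(k-3)}$ variables, and each segment costs one bit.

For $k=4$ we use a single literal to switch the clause off. Its variable is almost always 0, which costs another bit, but two consecutive segments can share it. Three bits then pay for the two steps $m\to m^{2/3}\to m^{1/3}$.

**Proposition 6.** For fixed $k\ge4$ and all large $N$, there is a $k$-checker with $N$ inputs, size $O(N^{3/4})$ and cost at most $\gamma_k\log\log N+O(\log\log\log N)$.

## 5. Limits on the Number of Isolated Outcomes

### 5.1 Cutting the Prefix

Cut the prefix after $x_J$. Call $x_1,\dots,x_J$ *early* and the other variables *late*. Each clause splits into an early part and a late part, either of which may be empty.

Let $L$ be a set of clauses, each containing an early variable. For $u\in\{0,1\}^J$, let $\sigma(u)$ be the set of late parts of those clauses of $L$ whose early part is falsified by $u$. An index $i\le J$ is *sensitive* at $u$ if $\sigma(u^{(i)})\not\subseteq\sigma(u)$. In words, flipping $x_i$ imposes a new obligation on the rest of the game.

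**Proposition 7.** Let $X$ be uniform on a set of $2^{n-s}$ tuples of $\{0,1\}^n$. Suppose that the clauses of $L$ have at most $k$ literals each and at most $M$ distinct late parts. Then the expected number of indices sensitive at $X_{\le J}$ is at most $k(M+s)$.

### 5.2 Arbitrary Prefixes

By Proposition 7, a short suffix of the game can account for the isolation of only a few early variables. The others must already be determined by the early part of the outcome, and this costs about one bit of entropy. We collect one such bit at each of many scales. We collect another for each literal that switches off a large family of clauses. Balancing the two kinds of cost gives exactly the constants of Section 4.

**Proposition 8.** Fix $k\ge3$ and let $n$ be large. If a $k$-QBF with $n$ variables has $2^{n-s}$ isolated outcomes, then:

- $s\ge\frac18\log n$ if $k=3$;
- $s\ge\gamma_k\log\log n-O(\log\log\log n)$ if $k\ge4$.

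### 5.3 Bounded Alternation

Costs this small require many alternations.

**Proposition 9.** Fix $k\ge3$. If a $k$-QBF with $n$ variables and at most $q$ quantifier blocks has $2^{n-s}$ isolated outcomes, then
$$s+1\ \ge\ c_k\,n^{1/(k-1)^{q-1}},$$
where $c_k>0$ depends only on $k$.

In particular, a cost polylogarithmic in $n$ needs $\Omega(\log\log n)$ blocks.

## 6. Local Reasoning

A *subformula* of $\phi$ has the same prefix and a subset of the constraints. Bordeaux et al. [2007, Section 7] show that a variable determined for a single constraint is determined in $\phi$, and their argument applies to any subformula. The number of outcomes limits what this test can find.

**Proposition 10.** Let $\phi$ be a QBF with $n$ variables and at least $2^{n-s}$ outcomes, and let $b\ge1$. At most $bs$ variables are determined in some subformula whose constraints mention at most $b$ variables.

For $k\ge4$, the formulae obtained from Proposition 6 have all $n$ variables determined. Inspecting every subformula on $b$ variables nevertheless reveals only $O(b\log\log n)$ of them. This is a vanishing fraction even for $b=n/(\log\log n)^2$.

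## 7. Concluding Remarks

### 7.1 Related Works

Outcomes, quantified determinacy and the local test are due to Bordeaux et al. [2007], who study the logical relations and the complexity of their properties. The unquantified version of our question was settled by Paturi et al. [1999], and Li et al. [2008] extend the coding lemma to larger domains. We know of no earlier estimate of $\delta_k(n)$ beyond the immediate bounds of Section 3.

It is known that quantified auxiliary variables make short clauses much more expressive. Calabro et al. [2013] show that evaluating $\forall\exists$ 3-CNFs takes essentially $2^n$ time under the Strong Exponential Time Hypothesis. Santhanam and Williams [2015] express Boolean formulae efficiently as quantified CNFs, and give algorithms whose savings depend on the number of blocks. These works concern truth and running time. Here the auxiliary variables are counted in the outcomes and must themselves be determined.

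Several of our tools are borrowed. Proposition 7 adapts the way Paturi et al. apply their lemma to a union of CNFs. The maximal families of disjoint clauses in Proposition 8 come from the sunflower argument of Erdős and Rado [1960]. The binary search is a standard use of alternation [Chandra et al. 1981], and circuits are encoded as in Tseitin [1968]. Checking a verifier with a smaller verifier is reminiscent of proof composition [Arora and Safra 1998].

### 7.2 Conclusion

Under quantifiers, determinacy guarantees very little pruning once clauses have three literals, and less still from four literals on. Three points remain open: the leading constant for $k=3$, the best exponent in Proposition 9, and the corresponding estimates for non-Boolean domains.

## Appendix: Proofs of the Propositions

### Proof of Proposition 1

A winning strategy with scenario $t$ wins from every prefix of $t$. Conversely, suppose that every $\phi|t_{\le j}$ is true. The existential player follows $t$ as long as the adversary does. If he first deviates at $x_j$, the resulting formula is true, because $\phi|t_{\le j-1}$ is true and $x_j$ is universal. She then switches to a winning strategy for that formula. This proves (a).

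If $\phi|u_{\le j}$ is true for every prefix of $u$, including $u$ itself, then $u$ extends to an outcome by (a). With this remark, (b) follows from (a). For (c), a winning strategy for $\phi$ is winning for $\psi$. ∎

### Proof of Proposition 2

We recall the argument of Paturi et al. Assign the variables in random order. If a variable occurs in a clause whose other literals are already false, set it to satisfy one such clause. Otherwise toss a coin.

For a given order, a solution $t$ is produced with probability $2^{f-n}$, where $f$ counts the forced steps along $t$. Each critical variable supplies the only true literal of some clause, and it comes last in that clause with probability at least $1/k$. By convexity, $t$ is produced with probability at least $2^{\mathrm{crit}_E(t)/k-n}$. These probabilities sum to at most 1. ∎

### Proof of Proposition 3

Let $k=2$. Eliminate the variables from the inside, by resolution for $\exists$ and by deleting literals for $\forall$. This shows that each set $\{u\in\{0,1\}^j:\phi|u\text{ is true}\}$ is defined by a 2-CNF. By Proposition 1(a), so is $\mathsf{out}^\phi$. Proposition 2 then allows at most $2^{n/2}$ isolated outcomes. The bound $\delta_2(n)\le\lceil n/2\rceil$ is the immediate one of Section 3.

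For $k\ge3$ the lower bounds are Proposition 8. The upper bounds follow from Proposition 4. For $k=3$ we use the checker of Proposition 5 with $N=\lceil2n/3\rceil$, and for $k\ge4$ that of Proposition 6 with $N=n$. In both cases $w<n\le N+w$ for large $n$.

In the formulae constructed, all outcomes are isolated. The lower bounds apply to the isolated outcomes of any formula. This gives the last assertion. ∎

### Proof of Proposition 4

Replace $N+w-n$ inputs by 0, and quantify the other $n-w\ge1$ inputs existentially at the front. The outcomes are the pairs consisting of an even input and an outcome of the checker on that input. There are at least $2^{n-w-1}2^{w-c}$ of them. All are even, so every variable is determined. ∎

### Proof of Proposition 5

For $N\le3$, forbid the odd inputs directly. The size and the cost are 0.

For $N\ge4$, let $h=\lceil N/2\rceil$. Split the input into halves $x^0,x^1$ of length $h$, padding with a constant 0 if necessary. Use the prefix

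$$\exists p\ \forall y_0\ \forall y_1\ \exists y_2\ \exists p',y_0',y_1',y_2'\ \exists v_1,\dots,v_{h+1},$$

followed by a checker with input $v$. Require each primed variable to equal its unprimed version, and add

$$y_2=(\neg y_0\wedge y_1),\qquad y_0\to\big(v_i=(x^0,p)_i\big),\qquad y_2\to\big(v_i=(x^1,p)_i\big)\qquad(i\le h+1).$$

All these constraints have arity at most 3.

If the input is odd, then for either value of $p$ one of $(x^0,p)$ and $(x^1,p)$ is odd. The adversary forces $v$ to equal that tuple, and wins.

If the input is even, the existential player takes for $p$ the common parity of the halves. At most one of $y_0,y_2$ is 1, so she can always make $v$ even, and she wins. In every outcome the first eight variables form equal pairs, $v$ is even, and the rest is an outcome of the inner checker. Hence every outcome is even.

When $y_0=y_1=0$, all $2^h$ even choices of $v$ are winning. We have introduced $h+9$ variables, so the cost grows by at most 9.

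The successive input lengths satisfy $N_{i+1}-3\le(N_i-3)/2$. There are therefore at most $\log N+1$ steps, and the bounds on cost and size follow. ∎

### Proof of Proposition 6

The construction is recursive. Below a sufficiently large constant $N_0$ we use Proposition 5. Let $N\ge N_0$, and put $\ell=\lceil\log N\rceil$ and $\tau=\lceil\log\ell\rceil$.

Let $V_0$ be the inputs. The prefix consists of segments $V_1,\dots,V_r$, followed by a recursively built $k$-checker with input $V_r$. For each $j<r$, *challenge $j$* verifies that $V_j$ is even. We index $V_j$ by addresses in $\{0,1\}^{b_j}$, with unused addresses holding the constant 0. The numbers $r$ and $b_j$ are fixed below.

**Variables.** Segment $V_{j+1}$ begins with the following two groups.

- The *alarm* of challenge $j$ consists of $\ell$ universal variables. It is *raised* if they are all 1.
- The *dialogue* of challenge $j$ is $\exists p_1\forall y_1\dots\exists p_{b_j}\forall y_{b_j}$.

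Define $\kappa_0=0$. Let $\kappa_i=p_i$ if $y_i=0$, and $\kappa_i=\kappa_{i-1}\oplus p_i$ if $y_i=1$. We read $p_i$ as the claimed parity of the entries of $V_j$ whose address begins with $y_1\dots y_{i-1}0$. Thus $\kappa_i$ is the claimed parity for the addresses beginning with $y_1\dots y_i$. The *word* of the dialogue is $\omega=(y_1,\dots,y_{b_j},\kappa_{b_j})$. It claims the value of a single entry.

The $b_j+1$ positions of the word are cut into consecutive *parts*. There are $k-3$ parts if $k\ge5$, and two if $k=4$. A part of length $d$ has a *decoder*, which consists of existential variables $e_\pi$ for all nonempty binary strings $\pi$ of length at most $d$. For the empty string, $e_\pi$ denotes the constant 1.

The decoders of challenge $j$ lie in $V_{j+1}$, after the dialogue, with one exception. If $k=4$ and $j$ is even, the second decoder lies in $V_{j+2}$, after dialogue $j+1$. For $k=4$ the number $r$ will be even.

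After its decoders, $V_r$ contains the following existential *switches*:

- a common switch $z$;
- switches $u_{j,i,\beta}$ for $j<r$, $1\le i\le b_j+1$ and $\beta\in\{0,1\}$;
- switches $u_j$ for $j<r$ if $k\ge5$, or switches $z_i$ for $i<r/2$ if $k=4$.

The *key* of challenge $j$ is the conjunction $z\wedge u_j$ if $k\ge5$, and the variable $z_{\lfloor j/2\rfloor}$ if $k=4$. The switches are followed by a universal variable $f$, and then by existential *gate variables*. Finally, each segment $V_1,\dots,V_r$ ends with an existential *parity variable*.

**Clauses.** There are three families.

1. *Decoder clauses.* Suppose that a part of challenge $j$ occupies positions $i_0+1,\dots,i_0+d$. For $|\pi|<d$ and $\beta\in\{0,1\}$ we impose
$$z\wedge u_{j,\,i_0+|\pi|+1,\,\beta}\wedge e_\pi\ \to\ e_{\pi\beta}.$$

2. *Access clauses.* For each possible word $(y,\kappa)$ of challenge $j$, with parts $\pi_1,\pi_2,\dots$, we impose
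$$\mathrm{key}_j\wedge e^1_{\pi_1}\wedge e^2_{\pi_2}\wedge\cdots\ \to\ (V_j[y]=\kappa).$$
Here the superscript identifies the decoder, and there is one conjunct for each part.

3. *Audit clauses.* Let $A$ be the following condition. For every $j$ whose alarm is raised, the switch $z$, the key of $j$ and all the switches $u_{j,i,\omega_i}$ are 1, where $\omega$ is the word of dialogue $j$. We will have $b_j=O(\ell)$, so $A$ has a circuit with $O(r\ell)$ binary gates. We give each gate a variable. We impose that, if $f=1$, every gate variable has the correct value and the output is 1.

Decoder and audit clauses have at most four literals, and access clauses have at most $k$.

**Odd segments lose.** Suppose that $V_j$ has been assigned an odd tuple, with $j<r$. The adversary raises alarm $j$. The claim $\kappa_0$ is wrong. Whenever $\kappa_{i-1}$ is wrong, one of the two values of $y_i$ makes $\kappa_i$ wrong, and he chooses that value. He later plays $f=1$.

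If all clauses held, the audit clauses would enforce $A$. The decoder clauses would then set to 1 the variables naming the parts of the final word. The access clause of this word would be violated, since its claim is wrong. So the adversary wins. An odd $V_r$ loses by the definition of the inner checker.

Hence odd inputs make the formula false. Moreover, every outcome consists of even segments followed by an outcome of the inner checker, and is therefore even.

**Even inputs win.** Let the input be even. The existential player obeys the following rules, and is free in all other moves.

- (R1) She uses each parity variable to make its segment even.
- (R2) If alarm $j$ is raised, she states true parities in dialogue $j$. In each decoder of challenge $j$ she sets $e_\pi=1$ exactly when $\pi$ is a prefix of the corresponding part of the word.
- (R3) If $k=4$ and exactly one of the alarms $2i$ and $2i+1$ is raised, she sets the second decoder of the other challenge entirely to 0.
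- (R4) If no alarm is raised, she sets $z=0$, and also all $z_i=0$ when $k=4$. Otherwise she sets to 1 exactly the switches required by $A$.
- (R5) If $f=1$, she gives the gate variables their correct values.
- (R6) After $V_r$, she follows a winning strategy of the inner checker.

Each rule refers only to earlier moves. For (R3), this is because both second decoders lie in $V_{2i+2}$, after both alarms.

We check that these rules satisfy all clauses. The audit clauses hold by (R4) and (R5). If no alarm is raised, (R4) satisfies all decoder and access clauses. Otherwise, consider a challenge $j$.

- Suppose that its alarm is raised. Its decoder clauses hold by (R2) and (R4). Only the access clause of the actual word has a true premise. Its conclusion holds because $V_j$ is even and the dialogue was truthful.
- Suppose that its alarm is not raised. All $u_{j,i,\beta}$ are 0, so its decoder clauses hold. Its key is 0 unless $k=4$ and the challenge sharing the key has its alarm raised. In that case (R3) falsifies the premise of each of its access clauses.

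Thus every strategy obeying the rules is winning.

**Counting outcomes.** Consider the assignments to $V_1,\dots,V_r$ in which no alarm is raised, every segment is even, $z=f=0$, and all $z_i=0$ when $k=4$. They obey the rules. Such an assignment, followed by any outcome of the inner checker, is a scenario of a strategy obeying the rules, and so it is an outcome.

We will have $r=O(\log\ell)$, so at least half of the assignments raise no alarm. The cost therefore exceeds that of the inner checker by at most

$$r+3\quad\text{if }k\ge5,\qquad\qquad\tfrac32r+3\quad\text{if }k=4.\tag{1}$$

**Parameters.** We must ensure that $|V_j|\le2^{b_j}$ for $j<r$. A decoder for a part of length $d$ has fewer than $2^{d+1}$ variables. An alarm and a dialogue together have $O(\ell)=O(2^\tau)$ variables.

For $k\ge5$, put $a=k-3$ and $r=\lceil\log_a\ell\rceil$. Give every part of challenge $j$ the length $\lceil\ell/a^{j+1}\rceil+\tau$. Then
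$$b_j\ge\ell/a^j+2\tau-1,\qquad |V_j|=O(2^{\ell/a^j+\tau})\quad(1\le j<r).$$

For $k=4$, put $r=2\lceil\log_3\ell\rceil$ and $h_i=\lceil\ell/3^{i+1}\rceil+\tau$. The two parts of challenge $2i$ have lengths $2h_i$ and $h_i$, in this order. Both parts of challenge $2i+1$ have length $h_i+2$. Then
$$b_{2i}\ge\ell/3^i+3\tau-1,\qquad |V_{2i}|=O(2^{\ell/3^i+\tau})\quad(0<2i<r),$$
$$b_{2i+1}=2h_i+3,\qquad |V_{2i+1}|\le2^{2h_i+1}+O(\ell).$$

In both cases $b_0\ge\ell$, and all the required inequalities hold when $N_0$ is large enough.

The decoders in $V_r$ belong to parts of length $\tau+O(1)$, so $|V_r|=O(r\ell)\le\ell^2<N$. Each segment has $O(N^{2/3}\ell^2)$ variables. By induction the total size is $O(N^{3/4})$.

By (1), the cost satisfies
$$c(N)\le\gamma_k\log\log N+O(1)+c(N')\quad\text{for some }N'\le\ell^2.$$
Induction first gives $c(N)=O(\log\log N)$. Applying this estimate to $c(N')$ gives the stated bound. ∎

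### Proof of Proposition 7

For a set $\sigma$ of late parts, let $E_\sigma$ be the conjunction of the early parts of those clauses of $L$ whose late part is not in $\sigma$. Each $u$ satisfies $E_{\sigma(u)}$, and its critical variables for this CNF are exactly its sensitive indices.

Write $I(u)$ for the number of these indices. Summing Proposition 2 over the at most $2^M$ sets $\sigma$ gives
$$\sum_u2^{I(u)/k}\le2^{J+M}.$$
Each $u$ has $2^{n-J}$ extensions, so $\Pr[X_{\le J}=u]\le2^{s-J}$. Hence $\mathbb E\,2^{I(X_{\le J})/k}\le2^{M+s}$, and convexity finishes the proof. ∎

### Proof of Proposition 8

Let $C$ be the set of clauses, and let $X$ be uniform on the isolated outcomes. Put $\ell=\log n$. We may assume $s\le\ell$, since otherwise there is nothing to prove. Two clauses are *disjoint* if they share no variable.

**Step 1: guards.** Let $K=\lceil2^{k+2}\ell\rceil$. Any $K$ pairwise disjoint nonempty clauses of at most $k$ literals are all satisfied by $X$ with probability at most
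$$2^s(1-2^{-k})^K\le n^{-3}.\tag{2}$$
Since $X$ satisfies $C$, a maximal disjoint family in $C$ has fewer than $K$ clauses. Let $B$ be the set of its variables. Then $|B|\le kK$, and every clause contains a variable of $B$.

For a literal $z$ over $B$, let $F_z$ consist of the nonempty clauses $D\setminus\{z\}$ with $z\in D\in C$. Call $z$ a *guard* if $F_z$ contains $K$ pairwise disjoint clauses.

For a guard $z$, let $J_z$ be least such that $K$ such clauses exist within $x_1,\dots,x_{J_z}$. Fix $K$ of them as its *witnesses*, and put $d_z=n-J_z+1$. For a literal that is not a guard, put $d_z=0$.

In either case, the clauses of $F_z$ lying within the first $n-d_z$ variables include no $K$ disjoint ones. Let $H_z$ be the set of variables of a maximal disjoint family among them. Then $|H_z|\le kK$, and

$$\text{every clause of }F_z\text{ has a variable in }H_z\text{ or among the last }d_z\text{ variables.}\tag{3}$$

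Put $B^*=B\cup\bigcup_zH_z$, so that $|B^*|=O(\ell^2)$.

Let $g$ be the number of guards. Call a tuple *good* if it falsifies a witness of every guard. By (2), $X$ is good with probability at least $1-2n^{-2}$. A good solution makes every guard true. Hence the guards lie on $g$ distinct variables, and for large $n$ each of these variables has entropy at most $1/\ell$.

**Step 2: what the late variables can do.** Fix a cut with $m$ late variables, where $1\le m<n$, and put $J=n-m$. Call $i\le J$ *open* at $t$ if $(t_{\le J})^{(i)}$ is a prefix of an outcome.

Let $L$ consist of the clauses of $C$ that contain an early variable outside $B^*$ and contain no guard $z$ with $d_z>m$.

*Claim.* Let $t=(u,v)$ be a good isolated outcome, with $u$ its early part. If $i$ is open at $t$ and $x_i\notin B^*$, then $i$ is sensitive at $u$ with respect to $L$.

Suppose instead that $\sigma(u^{(i)})\subseteq\sigma(u)$. Let $(u,v')$ be any solution and let $D\in C$. We show that $(u^{(i)},v')$ satisfies $D$. This is clear if $D$ does not mention $x_i$. Otherwise there are two cases.

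- $D$ contains a guard $z$ with $d_z>m$. The witnesses of $z$ then have only early variables, and $u$ falsifies one of them. So $z$ is true in the solution $(u,v')$. Since $x_i\notin B$, it stays true after the flip.
- $D\in L$. Either $u^{(i)}$ satisfies the early part of $D$, or the late part of $D$ belongs to $\sigma(u^{(i)})\subseteq\sigma(u)$. In the second case $v'$ satisfies that late part.

Thus $\mathsf{sol}^{\phi|u}\subseteq\mathsf{sol}^{\phi|u^{(i)}}$. By Proposition 1(b) and (c), $v$ is an outcome of $\phi|u^{(i)}$. Since $i$ is open, $(u^{(i)},v)$ is an outcome of $\phi$. This contradicts isolation and proves the claim.

We now count the late parts of $L$. A clause of $L$ contains a literal $z$ over $B$, and necessarily $d_z\le m$. By (3), it contains a second literal, whose variable is in $H_z$ or among the last $d_z$. It also contains an early variable outside $B^*$, which differs from the variables of these two literals. Its late part is therefore specified by these two literals and at most $k-3$ further late literals.

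Put
$$S(m)=\sum_{z\text{ guard},\ d_z\le m}d_z.$$
The number $M$ of late parts satisfies
$$M\le(2m+1)^{k-3}\sum_{z:\,d_z\le m}2(|H_z|+d_z)\le(3m)^{k-3}\big(2S(m)+4k^2K^2\big).$$

Tuples that are not good contribute at most $n\cdot2n^{-2}\le1$ to the expected number of open indices. The claim and Proposition 7 now give

$$|B^*|+\sum_{i\le J,\ x_i\notin B^*}\Pr[i\text{ is open at }X]\ \le\ |B^*|+k(M+s)+1\ \le\ h(m),\tag{4}$$

where
$$h(m)=k(3m)^{k-3}\big(2S(m)+P\big),\qquad P=4k^2K^2+|B^*|+\lceil\ell\rceil+1=O(\ell^2).$$
We use these formulae to define $S(m)$ and $h(m)$ for every $m\ge1$.

**Step 3: entropy.** Choose $0<\varepsilon<1$ and an integer $1\le m_0\le n$. Define
$$m_{j+1}=m_j+\lceil h(m_j)/\varepsilon\rceil,$$
and let $r$ be the last index with $m_r\le n$. For $j<r$, *window $j$* consists of the positions $n-m_{j+1}+1,\dots,n-m_j$.

Apply (4) to the cut at the end of window $j$. Give weight 1 to the positions of $B^*$, and to every other position its probability of being open. The window has total weight at most $h(m_j)$. It therefore contains a position $i_j$ of weight at most $\varepsilon$, and $x_{i_j}\notin B^*$.

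Condition on all early coordinates other than $i_j$. If both values of $X_{i_j}$ remain possible, then $i_j$ is open. The conditional entropy of $X_{i_j}$ is therefore at most $\varepsilon$.

Apply the chain rule to $H(X)=n-s$, after moving each $i_j$ to the end of its window. These $r$ coordinates contribute at most $\varepsilon$ each. The $g$ guard variables are distinct from them and contribute at most $1/\ell$ each. Every other coordinate contributes at most 1. Hence

$$s\ \ge\ (1-\varepsilon)\,r+(1-1/\ell)\,g.\tag{5}$$

It remains to use the inequality $m_{r+1}>n$.

**Step 4: the case $k=3$.** Take $\varepsilon=1/2$ and $m_0=1$. Put $\Phi_j=m_j+S(m_j)+P$. Then $\Phi_0=O(\ell^2)$ and
$$m_{j+1}=m_j+12S(m_j)+6P\le12\Phi_j.$$
Let $g_j$ be the number of guards with $m_j<d_z\le m_{j+1}$. We have
$$\Phi_{j+1}\le(1+g_j)m_{j+1}+S(m_j)+P\le13\cdot2^{g_j}\Phi_j.$$
Thus $n<13^{r+1}2^g\Phi_0$. By (5), $r+g\le2s$. Since $\log13<3.75$, we obtain $\log n\le7.5\,s+O(\log\log n)$. This proves the first bound.

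**Step 5: the case $k\ge4$.** Since $\gamma_k<2$, we may assume $s\le2\log\ell$. Take $\varepsilon=1/\ell$ and $m_0=\lceil2^{(\log\ell)^2}\rceil$. For large $n$, (5) gives $r+g\le s+1$.

Put $a=k-3$ and $\lambda_j=\log m_j$. Let $\Delta_j$ be the largest of 1 and the numbers $d_z\le m_j$. Then $\Delta_j\le m_j$ and $S(m_j)\le g\Delta_j$. For large $n$ it follows that $m_{j+1}\le\ell^4m_j^a\Delta_j$, that is,

$$\lambda_{j+1}\le a\lambda_j+\log\Delta_j+4\log\ell.\tag{6}$$

The sequence $\Delta_j$ is nondecreasing and takes at most $g+1$ values. Divide the steps $0,\dots,r$ into at most $g+1$ runs on which it is constant.

Put $\eta=4/\log\ell$, so that $4\log\ell\le\eta\lambda_0$. Throughout a run starting at $j$, the last two terms of (6) sum to at most $(1+\eta)\lambda_j$. If the run has $p$ steps, induction gives
$$\lambda_{j+p}\le(1+\eta)(1+a+\dots+a^p)\,\lambda_j.$$

Let $\beta=2^{1/\gamma_k}$, so that $\beta=a$ if $a\ge2$, and $\beta=3^{1/3}$ if $a=1$. In both cases
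$$1+a+\dots+a^p\le\beta^{p+1}.$$
For $a=1$ this is the inequality $x\le3^{x/3}$, which holds for all positive integers $x$. Multiplying over the runs,
$$\ell<\lambda_{r+1}\le(1+\eta)^{g+1}\,\beta^{\,r+g+2}\,\lambda_0.$$

Here $(1+\eta)^{g+1}=O(1)$, because $g=O(\log\ell)$, and $\lambda_0\le(\log\ell)^2+1$. Taking logarithms and using $r+g\le s+1$ gives
$$s\ge\gamma_k(\log\ell-2\log\log\ell)-O(1).$$
This is the second bound. ∎

### Proof of Proposition 9

Cut at the end of a quantifier block, leaving $m\ge0$ late variables. Let $L$ be the set of all clauses containing an early variable. They have at most $(2m+1)^{k-1}$ late parts.

We claim that every index $i$ of the block is sensitive at the early part $u$ of every isolated outcome $(u,v)$. Otherwise $\mathsf{sol}^{\phi|u}\subseteq\mathsf{sol}^{\phi|u^{(i)}}$, so $v$ is an outcome of $\phi|u^{(i)}$, and in particular this formula is true.

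The prefixes of $u^{(i)}$ that end before the block are prefixes of $u$, so they leave true formulae. The prefixes that end within the block also leave true formulae. For an existential block this holds because $\phi|u^{(i)}$ is true. For a universal block it holds because the formula at the start of the block is true. By Proposition 1(a), $(u^{(i)},v)$ is an outcome, a contradiction.

By Proposition 7, the block thus has at most $k\big((2m+1)^{k-1}+s\big)$ variables. Let $y_j$ be $s+1$ plus the number of variables in the last $j$ blocks, and put $c=1+k+k2^{k-1}$. Then
$$y_1\le c(s+1),\qquad y_{j+1}\le c\,y_j^{k-1}.$$
Since $k\ge3$, we get $c\,y_{j+1}\le(c\,y_j)^{k-1}$. Therefore $n\le\big(c^2(s+1)\big)^{(k-1)^{q-1}}$, and we can take $c_k=c^{-2}$. ∎

### Proof of Proposition 10

Suppose that there are $h$ such variables, and choose a suitable subformula for each. By Proposition 1(a), membership in the outcome set of a subformula depends only on the variables mentioned by its constraints. That set is therefore defined by clauses of at most $b$ literals.

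Let $E$ be the conjunction of these $h$ definitions. By Proposition 1(c), every outcome of $\phi$ satisfies $E$. Each of the $h$ variables is critical in every solution of $E$. Proposition 2 gives $2^{n-s}\,2^{h/b}\le2^n$, so $h\le bs$. ∎
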